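# Multipopulation Aggregative Games With Contractive Responses: Exactly Optimal Equilibrium Seeking on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we determine how fast population coordinators can find the mean-field equilibrium of a multipopulation aggregative game by broadcasting signals, observing aggregate best responses, and communicating over a network. We assume bounded strategy sets and aggregate responses whose Lipschitz constants average to less than one. For every horizon and every known network, possibly directed, time-varying, and delayed, we prove that the least worst-case error equals the value of a semidefinite program. Here, messages are unrestricted and the worst case ranges over all dimensions. A deterministic linear protocol attains this value, and no nonlinear or randomized protocol improves on it. For a common contraction factor ρ and a latency of d rounds, the best rate that can be guaranteed is the root β ∈ (0,1) of $2\beta^{d+1}=\rho(1+\beta^{2d})$, and a time-invariant algorithm attains it. Thus, latency adds at most d²/2 rounds to the time constant, however close ρ is to one. For merely nonexpansive responses, Lipschitz costs, and I agents of weight O(1/I), the same algorithm reaches an O(1/I)-Nash equilibrium in a number of rounds that is worst-case optimal up to a logarithmic factor.**

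***Index Terms*—Aggregative games, communication delays, mean-field control, minimax complexity, multipopulation.**

## I. Introduction

Aggregative games model large systems, such as fleets of electric vehicles, in which each agent is affected by the others only through an average. In mean-field control, one coordinator steers the agents by broadcasting an estimate of that average [1]. Kebriaei, Sadati-Savadkoohi, Shokri, and Grammatico [2] replaced it with a network of population coordinators (PCs), each of which reaches one population only. For nonexpansive best responses, they proved that a Krasnoselskij–Mann iteration combined with consensus converges. Their step sizes vanish, and their result does not say how much speed the hierarchical architecture must give up.

The underlying task is to find a fixed point of an average of privately held mappings [3]. The work on the complexity of such tasks falls into two classes. In the first, upper and lower bounds agree in order, typically on a worst-case graph and for algorithms that obey a span condition [4], [5]. Related methods skip communications to accelerate the solution of cocoercive problems [6], and general information flows are modeled in [7]. In the second class, semidefinite programs are used to analyze or synthesize algorithms of a prescribed linear form [8]–[10]. These results do not exclude faster algorithms of another form. Exact optimality among all algorithms is known for some centralized problems [11], [12], but we know of no such result for arbitrary networks.

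In this article, we obtain one for the architecture of [2]. Our contributions, all for bounded strategy sets, are the following.

1) If the Lipschitz constants of the aggregate responses average to less than one, then the dimension-free minimax error on any known network, with unrestricted messages, is the value of a semidefinite program. Its solution gives an optimal protocol (Theorem 1).
2) For a common contraction factor, we find in closed form the optimal rate that can be guaranteed under a given latency, and an algorithm that attains it. It is also the exact worst-case rate over fixed graphs of a given diameter and arbitrary size (Theorem 2).
3) For merely nonexpansive responses, Lipschitz costs, and weights of order $1/I$, we reach the $O(1/I)$-Nash accuracy of [2] in $O((I+d\sqrt I)\log(I+d))$ rounds under latency $d$ (Theorem 3). In this case we prove optimality only up to the logarithm.

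To compare with earlier rates, let $\tau_0\ge1$ be the centralized time constant. The method of [6], paused for $d$ rounds at each averaging, has time constant $O(\tau_0+d\sqrt{\tau_0})$. The optimal one turns out to be at most $\tau_0+d^2/2$, so the price of latency stays bounded as the game becomes ill-conditioned.

Several of our tools have earlier sources. Deriving methods and hard instances from dual semidefinite programs follows Drori and Taylor [11], [13]. Lemma 3 is a nonlinear version of Lance's interpolation theorem for nest algebras [14]. Hiding an instance by a random rotation is standard [7]. Algorithm 1 is related to the scattering transformation [15], [16] and to Peaceman–Rachford splitting [17]. The step that gives exactness is that the information of each single PC forms a chain of subspaces. This lets us turn every dual feasible point into a game, whatever the network.

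Section II describes the game and Section III the protocols. Section IV contains the analysis, and Section V an example.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\preceq$ the semidefinite order. For $\boldsymbol v=\mathrm{col}(v_1,\dots,v_P)$, we write $\bar v=\frac1P\sum_pv_p$, $\boldsymbol v^\perp=\mathrm{col}((v_p-\bar v)_p)$, and $\|\boldsymbol v\|_P^2=\frac1P\sum_p\|v_p\|^2=\|\bar v\|^2+\|\boldsymbol v^\perp\|_P^2$.

## II. Multipopulation Game Setup

There are $P\ge2$ populations, indexed by $p\in\mathcal P$, with $I$ agents in total. Agent $i\in\mathcal I_p$ chooses $u_{p,i}\in\mathcal U_{p,i}\subset\mathbb R^n$ and pays $J_{p,i}(u_{p,i},\sigma(\boldsymbol u))$, where

$$\sigma(\boldsymbol u)=\frac1P\sum_{p\in\mathcal P}\sum_{i\in\mathcal I_p}\delta_{p,i}u_{p,i},\qquad \delta_{p,i}\ge0,\quad\sum_{i\in\mathcal I_p}\delta_{p,i}=1 .$$

*Definition 1 (ε-Nash equilibrium):* A profile $\boldsymbol u$ is an ε-Nash equilibrium if, for all $p$, $i$, and $v\in\mathcal U_{p,i}$,

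$$J_{p,i}(u_{p,i},\sigma(\boldsymbol u))\le\varepsilon+J_{p,i}\big(v,\ \sigma(\boldsymbol u)+\tfrac1P\delta_{p,i}(v-u_{p,i})\big).\qquad\square$$

*Assumption 1:* Each $\mathcal U_{p,i}$ is compact, convex, and contained in the ball of radius $B$ about the origin. For every $z\in\mathbb R^n$, the function $J_{p,i}(\cdot,z)$ has a unique minimizer $u^{\rm br}_{p,i}(z)$ on $\mathcal U_{p,i}$. □

The local and global aggregate responses are

$$\Lambda_p(z):=\sum_{i\in\mathcal I_p}\delta_{p,i}u^{\rm br}_{p,i}(z),\qquad\Lambda:=\frac1P\sum_{p\in\mathcal P}\Lambda_p .$$

*Assumption 2:* Each $\Lambda_p$ is $\rho_p$-Lipschitz, where $\rho_p>0$ and $\bar\rho:=\frac1P\sum_p\rho_p<1$. □

Individual populations may thus have $\rho_p\ge1$. The mapping $\Lambda$ is a contraction, and its fixed point $z^*$, the mean-field equilibrium, satisfies $\|z^*\|\le B$.

## III. Hierarchical Equilibrium Seeking: Information Flow and Linear Protocols

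### A. Broadcasts and Information Flow

In round $k=1,\dots,N$, PC $p$ broadcasts a signal $z_p^k$, observes $y_p^k=\Lambda_p(z_p^k)$, and then exchanges messages. At the end it announces $z_p^{N+1}$. We measure the error by

$$\mathrm{err}_N:=\frac1P\sum_{p\in\mathcal P}\|z_p^{N+1}-z^*\|^2 .$$

We call $a=(p,k)$ an *event*, and write $z_a=z_p^k$, $y_a=y_p^k$, $\rho_a=\rho_p$. The broadcasts form the set $\mathcal B=\mathcal P\times\{1,\dots,N\}$, and the final events the set $\mathcal F=\mathcal P\times\{N+1\}$.

We write $b\prec a$ if the response observed at $b$ can be relayed to the PC of $a$ before $z_a$ is chosen. This relation is transitive, goes strictly forward in time, and includes $(p,k)\prec(p,k+1)$. It is all that we need to know about the network, so directed links, switching, outages, and delays are covered. We add dummy events $(p,0)$, with $y_p^0:=0$, which precede all events of $\mathcal B\cup\mathcal F$.

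*Definition 2 (Protocol):* A protocol chooses each $z_a$ as a measurable function of $(y_b)_{b\prec a}$ and of a shared random seed. These functions may depend on $n$, $N$, $B$, $(\rho_p)_p$, and $\prec$. □

No limit is placed on computation, memory, or message size.

### B. Linear Protocols and a Semidefinite Program

Let $\mathcal S=\mathcal P\times\{0,\dots,N\}$. For $a\in\mathcal B\cup\mathcal F$, define the nonempty affine set

$$\mathcal A_a:=\Big\{g\in\mathbb R^{\mathcal S}:\ g(b)=0\text{ unless }b\prec a,\quad\sum_{k=0}^Ng(p,k)=\frac1P\ \ \forall p\in\mathcal P\Big\}.$$

A choice of $g_a\in\mathcal A_a$ for every $a$ defines the *linear protocol*

$$z_a=\sum_{b\prec a}g_a(b)\,y_b. \tag{1}$$

We select the coefficients, together with multipliers $t\in\mathbb R_{\ge0}^{\mathcal S}$, by solving

$$\begin{aligned}\mathcal V_N:=\min_{t,\,g}\ &\sum_{p\in\mathcal P}t_{(p,0)}\\ \text{s.t. }\ &M(t,g):=\frac1P\sum_{a\in\mathcal F}g_ag_a^\top+\sum_{a\in\mathcal B}\rho_a^2t_a\,g_ag_a^\top-\operatorname{diag}(t)\preceq0 .\end{aligned}\tag{2}$$

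By a Schur complement, (2) is a semidefinite program in $t$, $(t_ag_a)_{a\in\mathcal B}$, and $(g_a)_{a\in\mathcal F}$. Its size is polynomial in $PN$ and independent of $n$ and $I$. The proof of Theorem 1 shows that the minimum is attained.

### C. A Time-Invariant Protocol for Bounded Latency

The network has *latency at most* $d$ if $(p',j)\prec(p,k)$ whenever $j\le k-1-d$. A fixed graph of diameter $d+1$ has this property. So do graph sequences that are jointly strongly connected over every $K$ rounds, as in [2], with $d=(P-1)K-1$. In the *pure-delay network*, a broadcast $(p',j)$ with $p'\ne p$ precedes $(p,k)$ if and only if $j\le k-1-d$.

Given $\rho\in(0,1)$ and $d\ge1$, let $\beta\in(0,1)$ solve

$$2\beta^{d+1}=\rho\,(1+\beta^{2d}). \tag{3}$$

In terms of the time constants $\tau=1/\log(1/\beta)$ and $\tau_0=1/\log(1/\rho)$, this reads

$$\frac1\tau+\log\cosh\frac d\tau=\frac1{\tau_0}, \tag{4}$$

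which has exactly one positive solution by monotonicity. We set $s:=\beta^{2d}$ and $c:=(1+s)/2$, so that (3) becomes

$$c^2\rho^2=s\beta^2. \tag{5}$$

In Algorithm 1, a PC uses only its own current response and the global aggregate $\bar y^{k-d}$ from $d$ rounds earlier. It needs to know neither the horizon nor the graph sequence.

---

**Algorithm 1** Equilibrium Seeking Under Latency $d$.

**Initialization:** $z_p^1\leftarrow0$; $v_p^j\leftarrow0$ and $\bar v^j\leftarrow0$ for all $j\le0$.

**Iteration** $k\ge1$, for each $p\in\mathcal P$:

*Optimization and aggregation:*
$$y_p^k\leftarrow\textstyle\sum_{i\in\mathcal I_p}\delta_{p,i}\,u_{p,i}^{\rm br}(z_p^k)$$

*Communication:* if $k>d$, obtain $\bar y^{k-d}$ and set
$$\bar v^{k-d}\leftarrow(1-s)c\,\bar y^{k-d}-s\,\bar v^{k-2d}$$

*Update:*
$$z_p^{k+1}\leftarrow c\,y_p^k+2\bar v^{k-d}-v_p^{k-d},\qquad v_p^k\leftarrow c\,y_p^k-s\,z_p^{k+1}$$

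---

Averaging the update over $p$ shows by induction that $\bar v^k$ is indeed the mean of the $v_p^k$.

## IV. Convergence and Optimality Analysis

We first show that (2) gives the minimax error on every network. We then determine its rate of decay under bounded latency. Last, we translate the error bounds into ε-Nash guarantees.

### A. Exact Optimality on Every Network

*Lemma 1:* Let Assumptions 1 and 2 hold. If $(t,g)$ is feasible in (2), then protocol (1) satisfies $\mathrm{err}_N\le B^2\sum_pt_{(p,0)}$. □

*Proof:* For $b=(p,k)\in\mathcal S$, let $f_b=y_b-\Lambda_p(z^*)$. Since $g_a\in\mathcal A_a$ and $\Lambda(z^*)=z^*$, we have $z_a-z^*=\sum_bg_a(b)f_b$. Pairing $M(t,g)\preceq0$ with the Gram matrix of the $f_b$ gives

$$\mathrm{err}_N+\sum_{a\in\mathcal B}t_a\rho_a^2\|z_a-z^*\|^2\le\sum_{b\in\mathcal S}t_b\|f_b\|^2 .$$

The claim follows from $\|f_a\|\le\rho_a\|z_a-z^*\|$ for $a\in\mathcal B$ and $\|f_{(p,0)}\|\le B$. ■

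The dual of (2) has a geometric form.

*Definition 3 (Configuration):* Consider vectors $(w_p)_{p\in\mathcal P}$ and $(r_a)_{a\in\mathcal B}$ in a Hilbert space. Put

$$x=\frac1P\sum_pw_p,\qquad K_a=\operatorname{span}\{r_b:\ b\in\mathcal B,\ b\prec a\}.$$

The vectors form a configuration if $\|w_p\|\le1$ for all $p$ and

$$\|r_a-w_p\|\le\rho_p\operatorname{dist}(x,K_a)\qquad\text{for all }a=(p,k)\in\mathcal B. \tag{6}$$

Its *value* is $\frac1P\sum_{a\in\mathcal F}\operatorname{dist}(x,K_a)^2$. □

Here, $x$ plays the role of the equilibrium, $w_p$ that of the equilibrium response of population $p$, and $K_a$ that of the directions known at event $a$. Let $\mathcal V^*\le1$ be the supremum of the values of all configurations.

*Lemma 2:* Problem (2) has a feasible point with objective $\mathcal V^*$. □

*Proof:* Set $f_{(p,0)}=-w_p$ and $f_{(p,k)}=r_{(p,k)}-w_p$. The Gram matrix $X$ of these vectors can be any positive semidefinite matrix indexed by $\mathcal S$. For $g\in\mathcal A_a$,

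$$\sum_{b\in\mathcal S}g(b)f_b=\sum_{b\in\mathcal B}g(b)r_b-x .$$

The coefficients of the broadcasts $b\prec a$ are arbitrary, because the dummy events absorb the affine constraints. Hence

$$\varphi_a(X):=\min_{g\in\mathcal A_a}g^\top Xg=\operatorname{dist}(x,K_a)^2 .$$

Each $\varphi_a$ is concave and positively homogeneous. Thus, $\mathcal V^*$ is the value of the concave program

$$\sup_{X\succeq0}\ \frac1P\sum_{a\in\mathcal F}\varphi_a(X)\quad\text{s.t.}\quad X_{(p,0),(p,0)}\le1\ \ (p\in\mathcal P),\quad X_{aa}\le\rho_a^2\varphi_a(X)\ \ (a\in\mathcal B).$$

A diagonal $X$ satisfies all the inequalities strictly. Indeed, take the entries of round $0$ equal to $1/2$, and then, round by round, $X_{aa}=\rho_a^2\varphi_a(X)/2$. This number depends only on earlier entries and is positive because $0\notin\mathcal A_a$.

By Lagrange duality under Slater's condition, there is $t\ge0$ such that

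$$\mathcal V^*=\sum_pt_{(p,0)}+\sup_{X\succeq0}\ \min_g\ \operatorname{tr}\big(XM(t,g)\big).$$

The supremum is finite, so it is zero by homogeneity. The trace is linear in $X$ and convex in $g$. The minimax theorem on the compact convex set $\{X\succeq0:\operatorname{tr}X=1\}$ therefore gives $\inf_g\lambda_{\max}(M(t,g))\le0$.

The matrix $M(t,g)$ does not depend on those $g_a$ with $a\in\mathcal B$ and $t_a=0$. Its largest eigenvalue is continuous and coercive in the remaining ones, so the infimum is attained. ■

Condition (6) only compares each response with the equilibrium response, whereas a game needs a mapping that is Lipschitz between all pairs of points. The next lemma supplies one.

*Lemma 3:* Fix a configuration in a Euclidean space $H$, an index $p$, and $\eta\in(0,1)$. For $1\le k\le N$, write $K_k=K_{(p,k)}$ and $L_k=K_k+\operatorname{span}\{r_{(p,k)}\}$. There are vectors $x_2,\dots,x_{N+1}$, with $x_j\perp K_k$ for $j>k$, and a $\rho_p$-Lipschitz mapping $T_p:H\to H$ such that:

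1) $\|T_p(v)\|\le1$ for all $v$, and $\|T_p(x)-w_p\|\le\eta$;
2) if $\langle v,x_j\rangle\le\eta\|x_j\|^2$ for all $j>k$, then $T_p(v)=T_p(\operatorname{proj}_{K_k}v)\in L_k$. □

*Proof:* By transitivity, $\{0\}=K_1\subset L_1\subset K_2\subset\dots\subset L_N$. We decompose

$$x=\sum_{j=2}^{N+1}x_j,\qquad w_p=\sum_{i=1}^{N+1}\omega_i$$

into orthogonal components. For $2\le j\le N$, we take $x_j\in K_j\cap K_{j-1}^\perp$ and $\omega_j\in L_j\cap L_{j-1}^\perp$. At the ends, we take $\omega_1\in L_1$, $x_{N+1}\in K_N^\perp$, and $\omega_{N+1}\in L_N^\perp$. Since $r_{(p,k)}\in L_k$, condition (6) yields

$$\sum_{i>k}\|\omega_i\|^2\le\rho_p^2\sum_{j>k}\|x_j\|^2,\qquad1\le k\le N. \tag{7}$$

Starting at $0$, place consecutive intervals of lengths $\|\omega_{N+1}\|^2,\dots,\|\omega_2\|^2$ on the real line. Starting again at $0$, place a second family of lengths $\rho_p^2\|x_{N+1}\|^2,\dots,\rho_p^2\|x_2\|^2$. Let $\mu_{ij}$ be the length of the overlap of the intervals belonging to $\omega_i$ and $x_j$. By (7),

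$$\mu_{ij}=0\ \text{ for }j<i,\qquad\sum_j\mu_{ij}=\|\omega_i\|^2,\qquad\sum_i\mu_{ij}\le\rho_p^2\|x_j\|^2 .$$

Let $\psi(\theta)=\min\{1,\max\{0,\theta-\eta\}\}$ and define

$$T_p(v)=\omega_1+\sum_{i,j:\ \mu_{ij}>0}\frac{\mu_{ij}}{\|\omega_i\|^2}\ \psi\!\left(\frac{\langle v,x_j\rangle}{\|x_j\|^2}\right)\omega_i .$$

For $i\ge2$, the coefficient of each nonzero $\omega_i$ lies in $[0,1]$ and equals $1-\eta$ at $v=x$. This proves 1).

Under the hypothesis of 2), only terms with $i\le j\le k$ remain. They lie in $L_k$ and depend only on $\operatorname{proj}_{K_k}v$, which satisfies the same hypothesis. This proves 2).

Finally, $\psi$ is $1$-Lipschitz. Orthogonality, Jensen's inequality, and Bessel's inequality give

$$\|T_p(v)-T_p(v')\|^2\le\sum_{\mu_{ij}>0}\mu_{ij}\frac{\langle v-v',x_j\rangle^2}{\|x_j\|^4}\le\rho_p^2\sum_{x_j\ne0}\frac{\langle v-v',x_j\rangle^2}{\|x_j\|^2}\le\rho_p^2\|v-v'\|^2.\quad\blacksquare$$

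These three lemmas lead to the main result.

*Theorem 1:* Fix a network, a horizon $N$, a radius $B$, and positive constants $(\rho_p)_p$ with $\bar\rho<1$.

1) Problem (2) has a solution. The corresponding protocol (1) achieves $\mathrm{err}_N\le B^2\mathcal V_N$ in every dimension, for every game that satisfies Assumptions 1 and 2.
2) Let $\zeta>0$. For all sufficiently large $n$, every protocol has $\mathbb E[\mathrm{err}_N]\ge B^2(\mathcal V_N-\zeta)$ on some game in $\mathbb R^n$ that satisfies Assumptions 1 and 2. The population sizes and weights of this game can be prescribed. □

*Proof:* We prove 2) with $\mathcal V^*$ in place of $\mathcal V_N$. Lemma 1 then shows that every feasible point of (2) has objective at least $\mathcal V^*$. By Lemma 2, the minimum is attained and equals $\mathcal V^*$, so both claims follow. By scaling, let $B=1$.

*Construction of the game.* Fix a configuration, let $H$ be the span of its vectors, and let $m=\dim H$. Fix $\eta\in(0,1)$ and the mappings $T_p$ of Lemma 3. Let $Q:H\to\mathbb R^n$ be a uniformly random linear isometry, independent of the seed, and let $\pi$ be the projection onto the unit ball of $\mathbb R^n$. Give every agent the unit ball as its strategy set, and set

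$$J_{p,i}(u,z)=\|u-\Lambda_p(z)\|,\qquad\Lambda_p(z):=Q\,T_p\big(Q^\top\pi(z)\big). \tag{8}$$

Every best response in population $p$ equals $\Lambda_p$, and Assumptions 1 and 2 hold. Since $\|x\|\le1$, Lemma 3 gives $\|\Lambda(Qx)-Qx\|\le\eta$, and hence

$$\|z^*-Qx\|\le\eta/(1-\bar\rho). \tag{9}$$

*An auxiliary run.* Run the given protocol with the response at each $a=(p,k)\in\mathcal B$ replaced by

$$Q\,T_p\big(\operatorname{proj}_{K_a}Q^\top\pi(z_a)\big).$$

By Lemma 3, this response is determined by $z_a$ and the restriction of $Q$ to $K_a+\operatorname{span}\{r_a\}$. That subspace is contained in $K_{a'}$ whenever $a\prec a'$. By induction on the round, each signal $z_a$ of the auxiliary run is therefore a function of the seed and of $Q|_{K_a}$ alone.

Condition on these, and let $v\in H$ be a fixed nonzero vector orthogonal to $K_a$. Then $Qv$ is uniform on a sphere of radius $\|v\|$ in a subspace of dimension at least $n-m$. By Chebyshev's inequality, the bound

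$$|\langle Qv,\pi(z_a)\rangle|\le\eta\|v\|^2 \tag{10}$$

fails with probability at most $1/(\eta^2\|v\|^2(n-m))$. It holds trivially for $v=0$.

We require (10) for finitely many pairs $(a,v)$. For $a=(p,k)\in\mathcal B$, we take the vectors $x_j$, $j>k$, that Lemma 3 associates with $p$. For $a\in\mathcal F$, we take $v=x-\operatorname{proj}_{K_a}x$. Once $n$ exceeds a threshold that does not depend on the protocol, all these bounds hold together with probability at least $1-\eta$.

*The true run.* When they all hold, part 2) of Lemma 3 shows, round by round, that the true run coincides with the auxiliary one. For $a\in\mathcal F$ and its vector $v$, (10) gives

$$\langle Qx-\pi(z_a),Qv\rangle\ge(1-\eta)\|v\|^2 .$$

Using $\|z^*\|\le1$ and (9), we obtain

$$\|z_a-z^*\|\ge\|\pi(z_a)-z^*\|\ge(1-\eta)\operatorname{dist}(x,K_a)-\frac{\eta}{1-\bar\rho}.$$

Choose the configuration with value above $\mathcal V^*-\zeta/2$, and then $\eta$ small enough. The expectation of $\mathrm{err}_N$ over $Q$ and the seed is at least $\mathcal V^*-\zeta$. Hence, the same bound holds for some fixed $Q$. ■

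*Remark 1:* The proof uses only that $\prec$ is a strict partial order in which the events of each PC form a chain. It applies equally when the PCs broadcast at different speeds. The minimax error depends on the network only through $\prec$, and not on any choice of consensus weights. □

### B. The Optimal Rate Under Bounded Latency

For a common contraction factor, explicit primal and dual solutions identify the rate of decay of $\mathcal V_N$.

*Theorem 2:* Let Assumptions 1 and 2 hold with $\rho_p=\rho<1$ for all $p$. Let $d\ge1$, and let $\beta$ solve (3).

1) On every network of latency at most $d$, Algorithm 1 satisfies, for all $N$,
$$\mathrm{err}_N\le\frac{B^2\beta^{2N}}{\rho^2(1-\beta^2)} .$$
2) On the pure-delay network with any $P\ge2$, we have $\mathcal V_N\ge\beta^{2N}/4$ for all $N$. Hence $\lim_{N\to\infty}\mathcal V_N^{1/(2N)}=\beta$.
3) Let $P-d$ be positive and even, and let $\theta=1-d/P$. Let $\beta_\theta$ solve (3) with $\theta\rho$ in place of $\rho$. There is a fixed undirected graph on $P$ nodes, of diameter $d+1$ and without link delays, on which $\mathcal V_N\ge\theta^3\beta_\theta^{2N}/4$ for all $N$. Moreover, $\beta_\theta\to\beta$ as $P\to\infty$. □

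*Proof:* 1) Put $y_p^*=\Lambda_p(z^*)$ and $v_p^*=cy_p^*-sz^*$. Since $2c-s=1$, the values $(z^*,y_p^*,v_p^*)$ are stationary for the update. Let $\boldsymbol e^k,\boldsymbol f^k,\tilde{\boldsymbol v}^k$ be the deviations of $\boldsymbol z^k,\boldsymbol y^k,\boldsymbol v^k$ from them. With the isometry $(R\boldsymbol v)_p=2\bar v-v_p$,

$$\boldsymbol e^{k+1}=c\boldsymbol f^k+R\tilde{\boldsymbol v}^{k-d},\qquad\tilde{\boldsymbol v}^k=(1-s)c\boldsymbol f^k-sR\tilde{\boldsymbol v}^{k-d}.$$

Any two vectors $\xi,\xi'$ in an inner product space satisfy

$$\|(1-s)\xi-s\xi'\|^2+s(1-s)\|\xi+\xi'\|^2=(1-s)\|\xi\|^2+s\|\xi'\|^2. \tag{11}$$

Take $\xi=c\boldsymbol f^k$ and $\xi'=R\tilde{\boldsymbol v}^{k-d}$. By $\|\boldsymbol f^k\|_P\le\rho\|\boldsymbol e^k\|_P$ and (5),

$$\|\boldsymbol e^{k+1}\|_P^2+\frac{\|\tilde{\boldsymbol v}^k\|_P^2}{s(1-s)}\le\beta^2\|\boldsymbol e^k\|_P^2+\beta^{2d}\frac{\|\tilde{\boldsymbol v}^{k-d}\|_P^2}{s(1-s)}. \tag{12}$$

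Multiply by $\beta^{-2k}$ and sum over $k=1,\dots,N$. Both sequences telescope, and $\sum_{j=0}^{d-1}\beta^{2j}=(1-s)/(1-\beta^2)$. Therefore,

$$\beta^{-2N}\mathrm{err}_N\le\|z^*\|^2+\frac{\|\boldsymbol v^*\|_P^2}{s(1-\beta^2)}. \tag{13}$$

We have $\|\boldsymbol v^*\|_P^2=(c-s)^2\|z^*\|^2+c^2\|\boldsymbol y^{*\perp}\|_P^2\le c^2B^2$. By (5), the right side of (13) is at most

$$B^2\Big(1+\frac{\beta^2}{\rho^2(1-\beta^2)}\Big)\le\frac{B^2}{\rho^2(1-\beta^2)} .$$

2) We exhibit a configuration. Let $E_j$, $j\ge1-d$, be mutually orthogonal three-dimensional spaces. In $E_j$, choose vectors $m_j,h_{1,j},\dots,h_{P,j}$ of norm $\beta^j$ such that $h_{p,j}\perp m_j$ and $\sum_ph_{p,j}=0$. Set these vectors to zero for $j<1-d$. Define

$$r_{(p,k)}=\sum_{j\le k}\big[m_j+h_{p,j}+s(m_{j-d}-h_{p,j-d})\big],\qquad w_p=\sum_j\big[(1+s)m_j+(1-s)h_{p,j}\big].$$

Then $x=(1+s)\sum_jm_j$. Let $\Gamma_k=\sum_{j\ge k}\beta^{2j}$, so that $\Gamma_{k-d}=\Gamma_k/s$. We have $\|w_p\|^2=2(1+s^2)\Gamma_1/s$ and

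$$w_p-r_{(p,k)}=\sum_{j>k}\big[(1+s)m_j+(1-s)h_{p,j}\big]+s\sum_{k-d<j\le k}(m_j-h_{p,j}).$$

It follows that

$$\|w_p-r_{(p,k)}\|^2=\big[2(1+s^2)+2s^2(s^{-1}-1)\big]\Gamma_{k+1}=2(1+s)\beta^2\Gamma_k. \tag{14}$$

On the pure-delay network, $K_{(p,k)}$ is contained in the span of the spaces $E_j$ with $j<k-d$ and the vectors $m_j+h_{p,j}$ with $k-d\le j<k$. The squared distance from $m_j$ to the line through $m_j+h_{p,j}$ is $\beta^{2j}/2$. Hence

$$\operatorname{dist}(x,K_{(p,k)})^2\ge(1+s)^2\Big[1+\frac{s^{-1}-1}2\Big]\Gamma_k=\frac{(1+s)^3}{2s}\,\Gamma_k. \tag{15}$$

By (5), $\rho^2=4s\beta^2/(1+s)^2$, so (14) and (15) imply (6). Dividing all vectors by the common norm of the $w_p$ gives a configuration. Since $\mathcal V_N=\mathcal V^*$,

$$\mathcal V_N\ge\frac{(1+s)^3}{4(1+s^2)}\,\beta^{2N}\ge\frac{\beta^{2N}}4 .$$

The limit follows from part 1) and Theorem 1.

3) Join two cliques of size $(P-d)/2$ by a path of $d$ further nodes. The first path node is adjacent to all nodes of one clique, and the last to all nodes of the other. The diameter is $d+1$.

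Repeat the construction of part 2) with $\beta_\theta$. Use $h_{p,j}=h_j$ on one clique and $h_{p,j}=-h_j$ on the other, and set $w_p=r_{(p,k)}=0$ on the path. Condition (6) is trivial on the path. The nodes of a clique have identical vectors, so the inclusion for $K_{(p,k)}$ still holds there. The vector $x$ is multiplied by $\theta$, and (15) by $\theta^2$. Thus, (6) holds by the choice of $\beta_\theta$. The cliques contain a fraction $\theta$ of the nodes, which gives the bound. The limit follows from (4). ■

*Corollary 1:* The time constant of Algorithm 1 satisfies

$$0<\tau-\tau_0\le\min\big\{d^2/2,\ d\sqrt{\tau_0/2}\big\},$$

and $\tau-\tau_0\to d^2/2$ as $\rho\to1$ with $d$ fixed. □

*Proof:* By (4) and $\log\cosh u\le u^2/2$,

$$0<\tau-\tau_0=\tau\tau_0\log\cosh(d/\tau)\le\frac{\tau_0d^2}{2\tau}.$$

The two bounds follow from $\tau_0\le\tau$ and $\tau-\tau_0\le\tau$. As $\rho\to1$, we have $d/\tau\to0$ and $\tau_0/\tau\to1$, which gives the limit. ■

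The graphs in part 3) of Theorem 2 grow in size. On one fixed graph without link delays, the loss in rate disappears altogether when $\rho$ is close to one. For optimization on undirected graphs, an effect of this kind appears in [18].

*Proposition 1:* Let $\rho_p=\rho<1$, and let the network be a fixed directed graph of diameter $d+1\ge2$, with self-loops. Suppose that it supports a doubly stochastic matrix $W$ with $\|W-\frac1P\mathbf 1\mathbf 1^\top\|\le\rho^d$. Then

$$\rho^{2N}\le\mathcal V_N\le\frac{2\rho^{2N}}{1-\rho^2}.\qquad\square$$

*Proof:* For the lower bound, take orthogonal vectors $m_j$, $j\ge1$, with norms proportional to $\rho^j$ and a sum of norm one. Then $r_{(p,k)}=\sum_{j\le k}m_j$ and $w_p=\sum_jm_j$ form a configuration of value $\rho^{2N}$.

For the upper bound, let $s=\rho^{2d}$, initialize as in Algorithm 1, and use

$$\boldsymbol z^{k+1}=W\boldsymbol y^k-\boldsymbol v^{k-d},\qquad\boldsymbol v^k=(W\boldsymbol y^k-s\boldsymbol z^{k+1})^\perp .$$

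The mean removed in $\boldsymbol v^k$ is $(1-s)\bar y^k$, which is known by the time $\boldsymbol v^k$ is needed. The stationary value is $\boldsymbol v^*=W\boldsymbol y^{*\perp}$, with $\|\boldsymbol v^*\|_P^2\le sB^2$.

Apply (11) with $\xi=W\boldsymbol f^{k\perp}$ and $\xi'=-\tilde{\boldsymbol v}^{k-d}$. Here $\xi+\xi'=(\boldsymbol e^{k+1})^\perp$ and $\|\xi\|_P^2\le s\|\boldsymbol f^{k\perp}\|_P^2$. Together with $\bar e^{k+1}=\bar f^k$, this gives (12), and hence (13), with $\beta=\rho$. Theorem 1 completes the proof. ■

### C. Multipopulation ε-Nash Guarantees

*Assumption 3:* Each $J_{p,i}$ is $\ell$-Lipschitz in its second argument, and $\delta_{p,i}/P\le c_0/I$ for a constant $c_0$. □

Let $\hat{\boldsymbol u}$ be the profile of best responses to the final signals $z_p^{N+1}$.

*Theorem 3:* Let Assumptions 1 and 3 hold.

1) Under Assumption 2, the protocol of Theorem 1 makes $\hat{\boldsymbol u}$ an ε-Nash equilibrium with $\varepsilon=4\ell B\sqrt{P\mathcal V_N}+2\ell c_0B/I$.
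2) Suppose instead that each $\Lambda_p$ is nonexpansive and that the latency is at most $d$, where $d\ge1$. Run Algorithm 1 with $\rho=e^{-1/I}$ and with every response multiplied by $\rho$. Then $\hat{\boldsymbol u}$ is an ε-Nash equilibrium with $\varepsilon=(6+2c_0)\ell B/I$ as soon as
$$N\ge\tau\log\big(2I\sqrt{P(1+\tau)}\big),$$
where $\tau\le I+\min\{d^2/2,\ d\sqrt{I/2}\}$. □

*Proof:* Let $\Delta=\max_p\|\sigma(\hat{\boldsymbol u})-z_p^{N+1}\|$. Each agent is optimal against its signal, and a deviation moves the aggregate by at most $2c_0B/I$. By the Lipschitz property, the agent gains at most $2\ell\Delta+2\ell c_0B/I$ from deviating.

In case 1), every final signal lies within $B\sqrt{P\mathcal V_N}$ of $z^*$. So does $\sigma(\hat{\boldsymbol u})$, because $\bar\rho<1$. Hence $\Delta\le2B\sqrt{P\mathcal V_N}$.

In case 2), let $z^*$ be the fixed point of $\rho\Lambda$. The proof of part 1) of Theorem 2 applies to the mappings $\rho\Lambda_p$. Since $\rho\ge1/2$ and $(1-\beta^2)^{-1}\le1+\tau$, every final signal lies within $B/I$ of $z^*$. Thus $\|\sigma(\hat{\boldsymbol u})-\Lambda(z^*)\|\le B/I$. Also, $\|\Lambda(z^*)-z^*\|\le(1-\rho)B\le B/I$, so $\Delta\le3B/I$. The bound on $\tau$ is Corollary 1 with $\tau_0=I$. ■

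*Remark 2:* Part 2) is optimal up to the logarithm on the pure-delay network. Suppose that a protocol always produces an ε-Nash equilibrium after $N$ rounds, in every dimension, and apply it to the games (8) scaled to radius $B$, with $\rho=1-2e\varepsilon/B$. In these games, each agent can reach cost zero by deviating to the fixed point of a contraction. Therefore, $\hat\sigma=\sigma(\hat{\boldsymbol u})$ satisfies $\|\hat\sigma-\Lambda(\hat\sigma)\|\le\varepsilon$, and so $\|\hat\sigma-z^*\|\le B/(2e)$.

All PCs can learn $\hat\sigma$ in $d+1$ further rounds. Theorems 1 and 2 then force $N+d+1\ge\tau$. By (4), $\tau\ge\max\{\tau_0,\ d/\operatorname{arcosh}(1/\rho)\}$. Hence $N=\Omega(B/\varepsilon+d\sqrt{B/\varepsilon})$ whenever $\varepsilon/B$ is below a small absolute constant. We do not determine the exact minimax Nash accuracy for nonexpansive responses. □

## V. Illustrative Example: Electric Vehicle Charging With Delayed Load Information

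As in [2], let each population be a parking lot. Suppose that a vehicle with charging profile $u$ pays

$$q_{p,i}\|u\|^2+C_{p,i}(u)+(\alpha\sigma+\alpha_0)^\top u,$$

where $q_{p,i}>0$, $C_{p,i}$ is convex and continuous, and $\alpha\sigma+\alpha_0$ is the price, with $\alpha>0$. By strong convexity, the best response is $\alpha/(2q_{p,i})$-Lipschitz. Suppose that these constants are at most $\rho=0.99$. Each lot meters its own load at once and learns the total load $d$ rounds later.

Waiting for the total load before each new broadcast guarantees a time constant of $(d+1)\tau_0$. Table I compares this with the guarantee of Algorithm 1, computed from (4).

**Table I.** Guaranteed time constants, in rounds, for $\rho=0.99$. A single central coordinator has $\tau_0=99.5$.

| Latency $d$ | 1 | 5 | 20 |
|---|---|---|---|
| Waiting for the total load | 199 | 597 | 2089 |
| Algorithm 1 | 100.0 | 110.7 | 199.2 |

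With a latency of five rounds, waiting multiplies the guaranteed time constant by six, while Algorithm 1 increases it by about 11%. By Theorems 1 and 2, no protocol can guarantee a smaller time constant over all games with this contraction factor and latency.
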